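# The Regret Exponents of Optimal Bidimensional Multi-Armed Bandit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer procures $L$ units from strategic agents who have private costs, private capacities and unknown qualities. She learns the qualities from the units she buys, and her mechanism must be stochastic Bayesian incentive compatible and individually rational. Regret is measured against the optimal auction for known qualities. We determine every exponent with which the minimax regret can grow in $L$ in a market with finitely many types. The exponents form exactly the set
$$\{0\}\cup[1/2,\,4/7]\cup\{2/3\}.$$
We first give a necessary and sufficient condition for regret $o(L^{2/3})$, stated in terms of the auction with known qualities. Whenever it holds, a three-batch mechanism, 2D-BATCH, has regret $O(L^{4/7}\sqrt{\log L})$. We then construct, for every real $\alpha\in[1/2,4/7]$, a market whose regret is $L^\alpha$ up to logarithmic factors. At most three qualities are unknown in these markets.

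## 1 Introduction

A requester on a crowdsourcing platform rarely knows what a task costs a worker, how many tasks he can take, or how well he does them. She can elicit the first two through an auction. She can learn the third only by hiring him. Bhat, Jain, Gujar and Narahari [6] modelled this as a bidimensional multi-armed bandit (MAB) auction. Under a regularity assumption, they derived the optimal auction for known qualities and proposed a learning mechanism. They left regret analysis and regret lower bounds open.

Regularity makes the optimal auction an index rule, so each bid profile poses an ordinary bandit problem. In general, an agent's rent is the *maximum* of his gains from imitating several types of lower capacity. Purchases at different bid profiles then become complements. The auctioneer faces one profile, but must act consistently with what she would have done at the others, where she would have sampled different agents.

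We determine the range of possible costs of this coordination.

**Theorem 1.** *A number is the regret exponent of a market with finitely many types if and only if it belongs to $\{0\}\cup[1/2,4/7]\cup\{2/3\}$.*

The proof has two parts.

- We define *local observability* and show that a market has regret $\Theta(L^{2/3})$ exactly when this condition fails. Every other market has regret $O(L^{4/7}\sqrt{\log L})$ (Theorem 3). Thus any improvement on the order $L^{2/3}$, even along a subsequence, implies a polynomial improvement.
- We show that independent costs and capacities can enforce prescribed linear relations between purchases at different profiles. This yields markets with every exponent in $[1/2,4/7]$, including the irrational ones (Theorem 7).

The lower bounds allow randomization and unbounded payments. The mechanisms are exactly incentive compatible and pay every agent at least his reported cost in every run.

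## 2 Positioning of this Work

Optimal auction design begins with Myerson [15]. Iyengar and Kumar [11] treated private capacities under regularity, and [6] added qualities and learning. Without regularity, a second ordered parameter complicates even the single-agent problem, as in the FedEx problem [9].

Deterministic truthful MAB mechanisms incur regret of order $L^{2/3}$ because payments cannot be computed from the observed data [4, 8]. Babaioff, Kleinberg and Slivkins [2] removed this obstacle by randomization and obtained regret $\tilde O(\sqrt L)$ for single-parameter agents. They studied multi-parameter welfare maximization in [3]. Lower bounds of order $L^{2/3}$ are also known for reproducing VCG outcomes [12] and for procurement with frozen payments [7]. These are worst-case results over a class of instances. We classify individual markets, and our obstruction lies in the allocation, so randomized payments do not remove it.

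The closest classification is that of finite partial monitoring games, whose exponents are $0$, $1/2$, $2/3$ and $1$ [5]. We borrow the term local observability from there. Lattimore [13] obtained all exponents in $[1/2,1]$ for games with infinitely many outcomes, and the exponent $4/7$ for a finite game under Rustichini's regret. The exponent $4/7$ also arises for bandits restricted to three batches [17], and 2D-BATCH uses that batch schedule. Our model imposes no batching. Our payment transformation combines the rare, rescaled payments of [2] with the device of mixing in a strictly truthful mechanism [16].

## 3 Notation and Preliminaries

A *market* has agents $N=\{1,\dots,n\}$, a reward parameter $R>0$, and a known closed box $Q=\prod_iQ_i\subset(0,1)^n$ of possible quality vectors. An interval $Q_i$ may be a single point.

Agent $i$ has a finite set $\Theta_i$ of types $\theta=(c,k)$, each with probability $f_i(\theta)>0$. Types are independent across agents. An agent of type $(c,k)$ has unit cost $c\ge0$ and can supply $kL$ units, where $k>0$ is rational. The demand $L$ ranges over integers that make all capacities integral. As in [6], capacity cannot be over-reported: the agent may bid any $(c',k')\in\Theta_i$ with $k'\le k$.

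Given the bid profile $b$, the auctioneer buys at most $L$ units, one at a time, within the reported capacities. She then makes payments. A unit from agent $i$ yields $R$ times an observed, independent Bernoulli variable of mean $q_i$. We regard each agent's sequence of rewards as drawn in advance.

**Definition 1 (Stochastic BIC and IR).** A mechanism is *stochastic Bayesian incentive compatible* (BIC) if, for every $q\in Q$, truthful bidding maximizes each agent's expected payment minus cost. It is *individually rational* (IR) if this maximum is non-negative. Expectations are over the other agents' types, the rewards and the mechanism's randomness.

**Definition 2 (Regret exponent).** Let $LV(q)$ be the auctioneer's largest expected utility, reward minus payments, over BIC and IR auctions when $q$ is known. A mechanism's *regret* is its largest shortfall from $LV(q)$ over $q\in Q$. Let $\mathrm{Reg}(L)$ be the infimum of the regret over stochastic BIC and IR mechanisms. The *regret exponent* is
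$$\limsup_{L\to\infty}\frac{\log(1+\mathrm{Reg}(L))}{\log L}.$$

Throughout, $L$ is large, implicit constants depend only on the market, $\|\cdot\|$ is the $\ell_1$ norm, and $z_+=\max(z,0)$.

## 4 Auction with Known Qualities

### 4.1 Characterization

A *rule* $x$ assigns to each profile $b$ a vector of expected shares of the demand,
$$x(b)\in K_b=\Big\{z:\ 0\le z_i\le k_i,\ \sum_i z_i\le1\Big\}.$$
The polytope $LK_b$ is integral, so every rule can be carried out by a lottery. Let $X_i(\theta)=\mathbb E[x_i(b)\mid b_i=\theta]$ and $M_i(x)=\mathbb E[x_i(b)]$.

Write $L\rho_i(\theta)$ for the expected utility, or *rent*, of a truthful agent. BIC and IR say precisely that
$$\rho_i(\theta)\ge0,\qquad \rho_i(\theta)\ge\rho_i(\theta')+(c'-c)X_i(\theta')\quad\text{whenever }k'\le k. \tag{1}$$
Let $\mathcal P$ be the polytope of rules for which (1) is solvable. For $x\in\mathcal P$, let $\mathrm{Pay}(x)$ be the minimum of $\sum_{i,\theta}f_i(\theta)(cX_i(\theta)+\rho_i(\theta))$ subject to (1). This function is convex and piecewise affine. Then
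$$V(q)=\max_{x\in\mathcal P}W(x;q),\qquad W(x;q)=R\,q\cdot M(x)-\mathrm{Pay}(x).$$
Let $F(q)$ be the polytope of maximizers. Only finitely many such polytopes occur.

A stochastic BIC and IR mechanism induces a rule $x^q\in\mathcal P$ for every $q$. If its regret is at most $uL$, then
$$W(x^q;q)\ge V(q)-u\qquad\text{for all }q\in Q. \tag{2}$$

We use Hoffman's bound [10]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the point's largest violation of the defining inequalities.

**Lemma 2.**

1. *Fix $q^\circ$. There is a constant $C$ such that the following holds for all $q$ near $q^\circ$. If $x\in\mathcal P$ and $W(x;q)\ge V(q)-u$, then some $x'\in F(q^\circ)$ satisfies $\|x-x'\|\le Cu$ and $W(x';q)\ge V(q)-u$.*
2. *For all small $\delta$ and all $\hat q\in Q$, there is $q^\circ\in Q$ with $\|q^\circ-\hat q\|=O(\delta)$ such that $F(q^\circ)$ meets $F(q)$ for every $q\in Q$ within distance $\delta$ of $\hat q$.*

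*Proof:* For part 1, let $x'$ be a nearest point of $F(q^\circ)$. Hoffman's bound gives $W(x';q^\circ)-W(x;q^\circ)\ge2\|x-x'\|/C$ for some $C$. Replacing $q^\circ$ by $q$ changes the left side by $O(\|q-q^\circ\|\,\|x-x'\|)$. For $q$ near $q^\circ$ we therefore have
$$u\ge W(x';q)-W(x;q)\ge\|x-x'\|/C.$$

For part 2, fix a finite set of rules that meets every $F(q)$. Each rule $x$ in it is optimal on a polytope $Q_x\subseteq Q$. Consider those $Q_x$ that come within $\delta$ of $\hat q$. For small $\delta$ they have a common point, by compactness and because there are finitely many subfamilies. By Hoffman's bound, some common point $q^\circ$ is within $O(\delta)$ of $\hat q$. ∎

### 4.2 Local Observability

Let $S_b(q)$ be the set of agents who receive a positive share at $b$ under some rule in $F(q)$. Let $T(q)$ be the cone of directions $h$ with $q+\varepsilon h\in Q$ for small $\varepsilon>0$. It carries Lebesgue measure on the coordinates for which $Q_i$ is not a point.

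**Definition 3 (Local observability).** A market is *locally observable* if, for every $q\in Q$, there is a measurable map $h\mapsto\xi(h)=(\xi_b(h))_b$ on $T(q)$ such that:

1. for almost every $h$, the rule $\xi(h)$ belongs to $F(q)$ and maximizes $h\cdot M$ over $F(q)$;
2. for each $b$, the allocation $\xi_b(h)$ depends only on $(h_i)_{i\in S_b(q)}$.

In words, the auctioneer can break ties among optimal auctions correctly while consulting, at each profile, only agents from whom she is willing to buy there.

## 5 Auction with Unknown Qualities

**Theorem 3.** *If one rule is optimal for all $q\in Q$, then $\mathrm{Reg}(L)=0$. Otherwise $\mathrm{Reg}(L)=\Omega(\sqrt L)$, and:*

1. *if the market is locally observable, then $\mathrm{Reg}(L)=O(L^{4/7}\sqrt{\log L})$;*
2. *if it is not, then $\mathrm{Reg}(L)=\Theta(L^{2/3})$.*

The first assertion is immediate. We prove the upper bounds in Section 5.2 and the lower bounds in Section 5.3.

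### 5.1 A Sufficient Condition for Stochastic BIC

Let $\gamma$ be the minimum of $1/20$, $1/n$ and all capacities $k$, and put $m=\lfloor\gamma L\rfloor$. Buying $m$ units from every agent is feasible at every profile.

**Definition 4 (Plan).** A *plan* is a random rule $\tilde x\in\mathcal P$, computed from the first $m$ rewards of each agent and independent randomness. It has *error* $\zeta>0$ if both conditions below hold for every $q\in Q$.

1. $\mathbb E\,W(\tilde x;q)\ge V(q)-\zeta$.
2. At each profile $b$, a procedure that does not know $q$ buys $n_i\le m$ units from each agent $i$ and outputs $z\in K_b$, with $\mathbb Ez=\mathbb E\tilde x(b)$ and $\mathbb E\sum_i(n_i-Lz_i)_+\le\zeta L$.

We call $\sum_i(n_i-Lz_i)_+$ the *excess* of the procedure.

**Lemma 4.** *A plan with sufficiently small error $\zeta$ yields a stochastic BIC mechanism with regret $O(\zeta L)$ that always pays at least the reported cost.*

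*Proof:* We first complete the procedure's purchases. Start from the vector $(\max(n_i,Lz_i))_i$. Lower its coordinates, keeping the $i$th at least $n_i$, until their sum is at most $L$. The result is within twice the excess of $Lz$. It lies in the integral polytope $\{v\in LK_b:v_i\ge n_i\ \forall i\}$, so further purchases achieve it in expectation.

Next, take $\bar c$ above all costs and define
$$x^{\mathrm s}_i(b)=\gamma(1-c_i/\bar c),\qquad \rho^{\mathrm s}_i(c,k)=\frac{\gamma(\bar c-c)^2}{2\bar c}+k.$$
The incentive constraint in (1) then has slack $\gamma(c-c')^2/(2\bar c)+k-k'$. This is positive for distinct types.

Let $\nu=A\zeta$ for a large constant $A$. The mechanism reimburses the reported cost of every unit, and acts as follows.

- With probability $\nu$, it carries out $x^{\mathrm s}$ and pays the bonus $L\rho_i^{\mathrm s}(b_i)$.
- With probability $\zeta$, it buys $m$ units from everyone. It computes $\tilde x$ and the cheapest rents $\tilde\rho$ for $\tilde x$, and pays the bonus $L(1-\nu)\tilde\rho_i(b_i)/\zeta$.
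- Otherwise it runs the completed procedure and pays no bonus.

Its rents are exactly $\nu\rho^{\mathrm s}+(1-\nu)\mathbb E\tilde\rho$. Its rule is within $O(\zeta)$ of $\nu x^{\mathrm s}+(1-\nu)\mathbb E\tilde x$, with a constant independent of $A$. By linearity, this mixture satisfies every incentive constraint between distinct types with slack $\Omega(A\zeta)$. For large $A$, the mechanism therefore satisfies (1) at every $q$. Its expected utility is $L\,\mathbb EW(\tilde x;q)-O(\zeta L)$. ∎

For comparison, we record what the standard upper confidence bound argument [1, 2] gives under the assumption of [6]. Suppose each $\Theta_i$ is the product of a set of costs $c^1<c^2<\cdots$ and a set of capacities. Put $H_i(c^1,k)=c^1$ and, for $l>1$,
$$H_i(c^l,k)=c^l+(c^l-c^{l-1})\frac{\mathbb P(c<c^l\mid k)}{\mathbb P(c=c^l\mid k)}.$$
The market is *regular* if each $H_i$ is non-decreasing in $c$ and non-increasing in $k$.

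**Proposition 5.** *A regular market has $\mathrm{Reg}(L)=O(\sqrt{L\log L})$.*

*Proof:* Constraints (1) imply $\rho_i(c^j,k)\ge\sum_{l>j}(c^l-c^{l-1})X_i(c^l,k)$. Hence $\mathrm{Pay}(x)\ge\mathbb E\sum_iH_ix_i$. If each $X_i$ is non-increasing in $c$ and non-decreasing in $k$, these lower bounds solve (1), and equality holds.

Let $U_{ij}$ be the least of $1$ and the Hoeffding upper bounds on $q_i$ formed from the first $1,\dots,\min(j-1,m)$ rewards, at confidence $1-L^{-3}$. Give agent $i$'s $j$th unit the score $RU_{ij}-H_i$. The plan takes the highest positive scores, up to $L$ of them, within capacities and with fixed tie-breaking.

Regularity gives both monotonicity properties. Scores are non-increasing in $j$, so the plan can be executed greedily without excess. With probability $1-O(1/L)$, all scores are optimistic and the chosen ones overstate their true total by $O(\sqrt{L\log L})$. Lemma 4 applies. ∎

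### 5.2 2D-BATCH: A Learning Mechanism

In any market, we may estimate $q$ from $\lceil L^{2/3}\rceil$ rewards per agent and plan to use a rule optimal for the estimate. This plan has error $O(L^{-1/3})$, so $\mathrm{Reg}(L)=O(L^{2/3})$.

In a locally observable market, we apply Lemma 4 to the following plan.

> **Algorithm 1: The plan of 2D-BATCH**
>
> 1. Compute the empirical means $\hat q$, clipped to $Q$, from $N_1=\lceil L^{4/7}\rceil$ rewards per agent.
> 2. Obtain $q^\circ$ from Lemma 2(2), with $\delta=n\sqrt{\log L/N_1}$. Let $x^\circ$ be the average of the vertices of $F(q^\circ)$, and let $\xi$ be the map of Definition 3 at $q^\circ$.
> 3. Let $\chi=L^{-1/7}$ and $N_2=\lfloor c_0\chi L\rfloor$. Independently for each $i$, draw $\tilde q_i$ uniformly from the points of $Q_i$ within $1/L$ of the clipped mean of his first $N_2$ rewards.
> 4. Output $\tilde x=\chi x^\circ+(1-\chi)\,\xi(\tilde q-q^\circ)$.

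Here $c_0>0$ is a lower bound on the positive coordinates of the finitely many possible rules $x^\circ$.

Given the rewards, $\tilde q-q^\circ$ has a density on $T(q^\circ)$. So, almost surely, $\xi(\tilde q-q^\circ)$ maximizes $W(\cdot\,;\tilde q)$ over $F(q^\circ)$.

With probability $1-O(1/L)$ we have $\|\hat q-q\|\le\delta$, and then $F(q^\circ)$ contains a rule optimal for $q$. On this event, $\xi(\tilde q-q^\circ)$ loses $O(\|\tilde q-q\|)$ and $x^\circ$ loses $O(\delta)$. Since $W$ is concave in the rule,
$$V(q)-\mathbb EW(\tilde x;q)=O\big(\chi\delta+N_2^{-1/2}\big)=O\big(L^{-3/7}\sqrt{\log L}\big).$$

To compute $\tilde x(b)$, buy $N_1$ units from everyone, and then continue to $N_2$ units only for agents in $S_b(q^\circ)$. These agents have $L\tilde x_i(b)\ge N_2$, so the excess is at most $nN_1$. This proves the upper bounds of Theorem 3. ∎

### 5.3 Lower Bounds

**Lemma 6.** *Fix a mechanism and a profile $b$, and let $\psi\in[0,1]$ be a function of the run. For all $q,q'\in Q$,*
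$$\Big(\sqrt{\mathbb E_q\psi}-\sqrt{\mathbb E_{q'}\psi}\Big)^2=O\Big(L\sum_ix_i^q(b)(q_i-q_i')^2\Big).$$
*The same bound holds for $(\mathbb E_q\psi-\mathbb E_{q'}\psi)^2$.*

*Proof:* Let $P,P'$ be the two laws of the run. By the triangle inequality in $L^2$, the left side is at most $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. The chain rule [14, Lemma 15.1] gives
$$\mathrm{KL}(P\|P')=L\sum_ix_i^q(b)\,\mathrm{kl}(q_i,q_i').$$
On $Q$, the Bernoulli divergence $\mathrm{kl}(q_i,q_i')$ is $O((q_i-q_i')^2)$. The last claim follows because $|a-a'|\le2|\sqrt a-\sqrt{a'}|$ on $[0,1]$. ∎

*Proof of the lower bounds in Theorem 3:* If $V$ is affine on $Q$, then a rule optimal at a relative interior point is optimal everywhere. So, if there is no such rule, the convex piecewise affine function $V$ has a kink along some segment. That is, there are $q,h$ such that $q^\pm=q\pm\varepsilon h\in Q$ and
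$$V(q^+)+V(q^-)-2V(q)=\Omega(\varepsilon)$$
for small $\varepsilon$. We also have $W(x^{q^\pm};q^\pm)\le V(q)\pm R\varepsilon\,h\cdot M(x^{q^\pm})$. By Lemma 6, $\|M(x^{q^+})-M(x^{q^-})\|=O(\varepsilon\sqrt L)$. The two shortfalls therefore sum to at least $\Omega(\varepsilon L)-O(\varepsilon^2L^{3/2})$. Taking $\varepsilon$ to be a small multiple of $L^{-1/2}$ gives $\Omega(\sqrt L)$.

Now suppose that, along a sequence of values of $L$, there are mechanisms with regret at most $r=o(L^{2/3})$. We show that the market is locally observable. Fix $q\in Q$ and put $\delta=L^{-1/3}$. The estimates below are uniform over bounded sets of $h\in T(q)$.

By (2) and Lemma 2(1), the rule $x^{q+\delta h}$ is within $O(r/L)$ of a rule $x'\in F(q)$ with
$$h\cdot M(x')\ge\max_{F(q)}h\cdot M-\frac{r}{R\delta L}=\max_{F(q)}h\cdot M-o(1). \tag{3}$$
In particular, at profile $b$ the mechanism buys $O(r)$ units in expectation from agents outside $S_b(q)$.

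Let $h^b$ be $h$ with its coordinates outside $S_b(q)$ set to zero. Define $\xi_b^L(h)=x^{q+\delta h^b}(b)$, or zero if $q+\delta h^b\notin Q$. Lemma 6 gives
$$\|\xi_b^L(h)-x^{q+\delta h}(b)\|=O(\delta\sqrt r)=o(1).$$

Each $\xi_b^L$ is a bounded measurable function of the coordinates in $S_b(q)$ alone. Pass to a subsequence on which each converges weak-$*$ in $L^\infty$ to a function $\xi_b$ of the same coordinates.

Up to $o(1)$, the vector $\xi^L(h)$ satisfies (3) and the finitely many linear inequalities defining $F(q)$. Integrate these inequalities over any bounded measurable set and pass to the limit. It follows that $\xi$ satisfies them exactly almost everywhere. Thus $\xi$ meets Definition 3. ∎

## 6 Markets with a Prescribed Exponent

**Theorem 7.** *There is a market with $\mathrm{Reg}(L)=\Theta(L^{2/3})$. For every $\beta\in[0,1/2)$, there is a market with 21 agents, only three of unknown quality, in which*
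$$\Omega\big(L^{(4-\beta)/7}/\log^2L\big)\le\mathrm{Reg}(L)\le O\big(L^{(4-\beta)/7}\log^2L\big).$$

Theorems 3 and 7 imply Theorem 1 once we exhibit the exponents $0$ and $1/2$. Known qualities give $0$. For $1/2$, take $R=1$, $Q=[1/4,3/4]$ and one agent with the single type $(1/2,1)$. Then apply Theorem 3 and Proposition 5.

### 6.1 Encoding a Loss Function in a Market

Let $\mathcal H=[0,1]^2\times[-1,1]$. The input to the construction is a function
$$\ell(h,Z)=\sum_{e\in E}(d_e\cdot h)_+\,(g_e(Z))_+,\qquad h\in\mathcal H,\ Z\in\mathbb R^2.$$
Here $E$ is finite, $d_e\in\mathbb R^3$, and each $g_e$ is affine with $|g_e|\le1$ on $[0,1]^2$. We require that for each $h$ some $Z\in[0,1]^2$ has $\ell(h,Z)=0$.

The market will charge the auctioneer a multiple of $\ell(h,Z)$. She will have to choose $Z_1$ at profiles where agent 2 is expensive to sample, and $Z_2$ at profiles where agent 1 is.

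**Step 1: Agents and tiers.** Agents $j=1,2,3$ have qualities $1/2+\vartheta h_j$, where $h\in\mathcal H$ is unknown and $\vartheta>0$ is chosen last. There are $6+3|E|$ *auxiliary* agents of known quality $1/2$. They are $a_0,\dots,a_5$ and $3|E|$ *guards*.

A type is *small* if its capacity is $1/5$, and *large* if its capacity is at least $1$. Types are arranged in tiers.

| Tier | Types |
|---|---|
| 1 | agent 1 (large), agent 3 (small), $a_1$ (small) |
| 2 | agent 2 (small), $a_2$ (large) |
| 3 | agent 1 (small), $a_3$ (large) |
| 4 | agent 2 (large), $a_4$ (large) |
| 5 | agent 3 (large), $a_5$ (large) |
| each of $6,\dots,9+2\lvert E\rvert$ | one large type of every auxiliary agent |

Every auxiliary agent also has a large *mimic* type. The mimics form one tier that precedes all others. Every guard also has a large *anchor* type. Each anchor forms its own tier, between the mimics and tier 1.

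Each agent's probabilities are proportional to weights. The small type of $a_1$ has a weight $w$, fixed in Step 2. The mimics' weights are fixed in Step 4. All other weights are $1$. Let $\omega_b$ be the product of the weights in $b$, and let $\bar\omega=\sum_b\omega_b$. The *mass* of a type $\theta$ of agent $i$ is
$$\mu(\theta)=\sum_{b:\,b_i=\theta}\omega_bx_i(b).$$
We write $\mu_{v,t}$ for the mass of agent $v$'s type in numbered tier $t$.

A rule is *greedy* if it fills the whole demand in tier order at every profile. All greedy rules give each tier the same total mass. Under a greedy rule, non-mimic types receive nothing when a mimic is present, so their masses do not depend on the mimics' weights.

For each numbered tier $t$, define a *pivot profile* $b^t$. The members of tier $t$ bid their type in that tier. The remaining agents among $1,2,3$ bid their small type, and the remaining auxiliary agents bid their last-tier type.

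Among profiles with no mimic or anchor, define three sets:

- $B_1$: agent 1 and $a_1$ are in tier 1;
- $B_2$: agent 1 is small, and agent 2 and $a_2$ are in tier 2;
- $B_3$: agents 1 and 3 are in tier 1.

**Step 2: A base rule.** Let $x^\circ$ be the greedy rule that breaks ties as follows. Agent 1 has priority in tier 1, and agent 2 has priority in tier 2. If tier 3 is reached with both members present, agent 1 receives $1/10$. All other ties are split equally. We denote the masses under $x^\circ$ by $\mu^\circ$.

Under $x^\circ$, agent 1 receives everything at $b^1$, and agents 2 and 3 receive $1/5$ each at $b^2$. At each $b^t$ with $t\ge3$, all of agents $1,2,3$ receive at least $1/10$.

In a tier $t\ge6$, the masses are equal by symmetry, apart from an $O(w)$ contribution from profiles where $a_1$ is small. Fix $w$ so small that changing the split at $b^t$ can equalize them while keeping all shares of that tier at $b^t$ positive. Every mass vector with the same total and close enough to equal is then attainable in the same way.

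**Step 3: Linear relations.** Introduce variables $(Z,s)\in\mathbb R^2\times\mathbb R^E$ with constraints
$$s_e\le2,\qquad s_e\ge-2,\qquad s_e\ge g_e(Z)-2\qquad(e\in E). \tag{4}$$
Put $D=(Z_1,Z_2,0)-\sum_es_ed_e$. We give each auxiliary agent $v$ a linear form $y_v(Z,s)$. First,
$$y_{a_1}=\frac{Z_1}{\mu^\circ_{a_1,1}},\qquad y_{a_2}=\frac{Z_2}{\mu^\circ_{a_2,2}},\qquad y_{a_{j+2}}=-\frac{D_j}{\mu^\circ_{a_{j+2},\,j+2}}\quad(j=1,2,3).$$
The origin satisfies (4) strictly. Hence each inequality in (4) can be written as $y_v\ge-1$ for its own guard $v$. Finally, choose $y_{a_0}$ so that $\sum_vy_v=0$.

The map $(Z,s)\mapsto y$ is injective. The orthogonal complement of its image has dimension $4+2|E|$ and contains the all-ones vector. It therefore has a basis of vectors arbitrarily close to that vector. There are $4+2|E|$ tiers $t\ge6$. Adjust $x^\circ$ at their pivot profiles, as in Step 2, so that the vectors $(\mu^\circ_{v,t})_v$ form a basis of this complement.

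Given $Z\in[0,1]^2$ and $s$ satisfying (4), we obtain a *standard rule* from $x^\circ$ by two changes.

- At each pivot $b^t$, change the mass of every auxiliary member $v$ of tier $t$ by $\eta y_v\mu^\circ_{v,t}$. For $t\ge6$ these changes sum to zero. For $t=1,\dots,5$ they are offset by agents $1,2,1,2,3$ respectively.
- At each profile in $B_3$, transfer any share in $[0,1/5]$ from agent 1 to agent 3.

Fix $\eta\in(0,1)$ so small that all standard rules are feasible, and that the positive shares of agents $1,2,3$ listed in Step 2 remain at least $1/20$. Standard rules are greedy.

**Step 4: Costs and capacities.** Agent 1 has cost $1$ when large and $2$ when small. Each type of agents 2 and 3 has cost equal to its tier number. The large types of these three agents have capacity $1$.

An auxiliary agent $v$ has mimic cost $0$. His type in numbered tier $t$, of weight $\omega_{v,t}$, has cost
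$$c_{v,t}=\sigma_v\,\omega_{v,t}/\mu^\circ_{v,t}.$$
His anchor, if he has one, has cost $(1-\eta)\sigma_v/\mu^\circ_{v,\mathrm{anc}}$. Choose the numbers $\sigma_v>0$ so that all these costs are below $1$ and the anchors' costs increase strictly in tier order.

Give $v$'s types distinct rational capacities. The mimic has the largest, and among the other types cost is non-decreasing in capacity.

For $a_1$, this requires the small type to be his cheapest non-mimic type. To check this, let $G$ be the total weight of the other agents' profiles with no mimic or anchor and with agent 1 small. Then $\mu^\circ_{a_1,1}/w=G/5$. A tier $t\ge6$ is reached only if agents $1,2,3$ are all small, so $\mu^\circ_{a_1,t}\le(2/5)(G/4)<G/5$, as required.

Put $\pi_{v,t}=(t-c_{v,t})\mu^\circ_{v,t}>0$, and give $v$'s mimic the weight $\sum_t\pi_{v,t}/\sigma_v$. Choose $R$ so that $R/2$ exceeds every tier number. This completes the market, apart from $\vartheta$.

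Let $F_0=F(1/2,\dots,1/2)$. For any rule $x$, define $Z_1,Z_2,Y$ by
$$\eta Z_1=\sum_{b\in B_1}\omega_bx_{a_1}(b),\qquad \eta Z_2=\sum_{b\in B_2}\omega_b\big(\tfrac15-x_2(b)\big),\qquad Y=\sum_{b\in B_3}\omega_bx_3(b). \tag{5}$$
Let $\bar Y=\sum_{b\in B_3}\omega_b/5$.

**Lemma 8.** *Every standard rule lies in $F_0$. Every $x\in F_0$ has auxiliary masses $\mu_{v,t}=(1+\eta y_v(Z,s))\mu^\circ_{v,t}$, where $Z$ is given by (5) and $s$ satisfies (4). For sufficiently small $\vartheta$, all $x\in F_0$ and $h\in\mathcal H$ satisfy $V(q)-W(x;q)=(R\vartheta/\bar\omega)\Lambda$, where*
$$\Lambda=(h_1-h_3)_+Y+(h_3-h_1)_+(\bar Y-Y)+\eta\sum_e\big(2|d_e\cdot h|+s_e\,d_e\cdot h\big). \tag{6}$$
*The last sum is at least $\ell(h,Z)$. For $Z\in[0,1]^2$, some $s$ satisfying (4) attains equality.*

*Proof:* We first find the cheapest rents. Agent 1's large type earns the expected share of his small type. This raises the effective cost of the small type from $2$ to $3$. A mimic earns $\max_\theta c_\theta X_v(\theta)$ over the agent's other types. Every remaining type can imitate only types of no greater cost and zero rent, and so earns nothing.

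Let $J_v$ be the maximum of the ratios $\mu_{v,t}/\mu^\circ_{v,t}$ and, for a guard, of $(1-\eta)\mu_{v,\mathrm{anc}}/\mu^\circ_{v,\mathrm{anc}}$. By Step 4, the rent of $v$'s mimic contributes $J_v\sum_t\pi_{v,t}$ to $\bar\omega\,\mathrm{Pay}(x)$. Hence
$$\bar\omega\,\mathrm{Pay}(x)=\sum_\theta\varphi(\theta)\mu(\theta)+\sum_{v,t}\pi_{v,t}\Big(J_v-\frac{\mu_{v,t}}{\mu^\circ_{v,t}}\Big). \tag{7}$$
Here $\varphi(\theta)$ is the tier number, or the cost in the case of a mimic or an anchor.

The maximizers of $\sum_\theta(R/2-\varphi(\theta))\mu(\theta)$ are exactly the greedy rules. The second sum in (7) is non-negative and vanishes on standard rules, including $x^\circ$. So $F_0$ consists of the greedy rules with $\mu_{v,t}=J_v\mu^\circ_{v,t}$ for all $v,t$.

For such a rule, write $J_v=1+\eta y_v$. Tier totals are fixed, so $y$ is orthogonal to the basis of Step 3. Thus $y=y(Z,s)$ for some $(Z,s)$. Anchor masses are also fixed, so $y_v\ge-1$ for every guard, which is (4). The shares of $a_1$ in tier 1 and of $a_2$ in tier 2 can differ from $x^\circ$ only on $B_1$ and $B_2$ respectively. Hence $Z$ agrees with (5).

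Relative to $x^\circ$, the total masses of agents $1,2,3$ change by $-Y-\eta Z_1+\eta D_1$, by $-\eta Z_2+\eta D_2$, and by $Y+\eta D_3$. Therefore
$$W(x;q)-W(x^\circ;q)=\frac{R\vartheta}{\bar\omega}\Big((h_3-h_1)Y-\eta\sum_es_e\,d_e\cdot h\Big).$$
The right side is $-(R\vartheta/\bar\omega)\Lambda$ plus a term that depends only on $h$.

By (4), the last sum in (6) is at least $\ell(h,Z)$. For $Z\in[0,1]^2$, equality holds with $s_e=(g_e(Z))_+-2$ when $d_e\cdot h>0$, and $s_e=2$ otherwise. So $\Lambda\ge0$ on $F_0$, and by our requirement on $\ell$, some standard rule has $\Lambda=0$. Finally, Lemma 2(1) with $u=0$ shows that, for small $\vartheta$, the set $F_0$ contains an optimal rule for every $q\in Q$. ∎

Fix $\vartheta\le1/4$ so small that Lemma 2(1), at $(1/2,\dots,1/2)$, applies throughout $Q$.

**Lemma 9.** *Suppose a stochastic BIC and IR mechanism has regret at most $r$. Let $Z(h)$ be given by (5) for its rule at $h$. Then:*

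1. *$\ell(h,Z(h))=O(r/L)$.*
2. *Changing $h_2$ by $\varepsilon$ changes $\sqrt{Z_1}$ by $O(|\varepsilon|\sqrt r)$. The same holds for $h_1$ and $\sqrt{Z_2}$.*
3. *If $h_3<h_1$, changing $h_3$ by $\varepsilon$ changes $\sqrt{Z_1}$ by $O\big(|\varepsilon|\sqrt{r/(h_1-h_3)}\big)$.*

*Proof:* By Lemmas 2 and 8, the rule is within $O(r/L)$ of a rule in $F_0$ with $\Lambda=O(r/L)$. Since $\ell$ is Lipschitz in $Z$, part 1 follows.

Greedy rules give nothing to agent 2 on $B_1$ and nothing to agent 1 on $B_2$. So the mechanism buys $O(r)$ such units in expectation. On $B_1$, greedy rules give agent 3 a share $O(Y)$. By (6), the mechanism therefore buys $O(r/(h_1-h_3))$ units from him there.

Each $Z_j$ is a fixed positive combination of expectations of $[0,1]$-valued functions of runs. Parts 2 and 3 follow from Lemma 6 and the Euclidean triangle inequality. ∎

### 6.2 The Lower Bounds of Theorem 7

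First take $\ell=(h_2-h_1)_+(1-Z_1)_++(h_1-h_2)_+(Z_1)_+$ and $\delta=L^{-1/3}$. Lemma 9(1) gives
$$Z_1(\delta,2\delta,0)\ge1-O(rL^{-2/3}),\qquad Z_1(\delta,0,0)=O(rL^{-2/3}).$$
By Lemma 9(2), their square roots differ by $O(\sqrt{rL^{-2/3}})$. Hence $r=\Omega(L^{2/3})$, which matches the general upper bound.

For the intermediate exponents, put $\lambda=2^{-\beta}$ and take
$$\begin{aligned}\ell(h,Z)={}&(2h_2-h_1)_+(\lambda Z_2-Z_1)_++(2h_1-h_2)_+(\lambda Z_1-Z_2)_+\\&+(h_3-h_1)_+(1-Z_1)_++(-h_3)_+(Z_1)_+.\end{aligned} \tag{8}$$
This loss vanishes at $Z=(1,1)$ if $h_3>0$, and at $Z=(0,0)$ otherwise. Since $|E|=4$, the market has 21 agents.

The third term forces $Z_1$ close to $1$ when $h_3>h_1$. The first two terms let $Z$ fall only by the factor $\lambda$ each time $h_1$ and $h_2$ double. The fourth forces $Z_1$ close to $0$ when $h_3<0$. So the auctioneer must sometimes learn the sign of $h_3$ even when sampling agent 3 is costly.

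To make this precise, put
$$\varepsilon_*=L^{-3/7},\qquad\delta_*=L^{-2/7},\qquad\kappa^2=rL^{-4/7}=\frac r{L\varepsilon_*}=r\delta_*^2=\frac{r\varepsilon_*^2}{\delta_*}.$$
Let $\delta_t=\varepsilon_*(2^t+1)/4$, so that $2\delta_t-\delta_{t+1}=\varepsilon_*/4$. Let $T$ be the largest even integer with $\delta_T\le\delta_*$. Then $\delta_T\ge\delta_*/4$ and $\lambda^T=\Omega(L^{-\beta/7})$. Define $z_t=\sqrt{Z_j(\delta_t,\delta_t,\varepsilon_*)}$, with $j=1$ for even $t$ and $j=2$ for odd $t$.

The third term of (8) and Lemma 9(1) give $z_0\ge1-O(\kappa)$.

For even $t<T$, raise $h_2$ from $\delta_t$ to $\delta_{t+1}$. By Lemma 9(2), this changes $\sqrt{Z_1}$ by $O(\kappa)$. At the new point, the second term of (8) has coefficient $\varepsilon_*/4$, so $Z_2\ge\lambda Z_1-O(\kappa^2)$. Raising $h_1$ to $\delta_{t+1}$ then changes $\sqrt{Z_2}$ by $O(\kappa)$. The case of odd $t$ is symmetric and uses the first term. Thus
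$$z_{t+1}\ge\sqrt\lambda\,z_t-O(\kappa),\qquad\text{and so}\qquad z_T\ge\lambda^{T/2}-O(\kappa\log L).$$

The fourth term gives $Z_1(\delta_T,\delta_T,-\varepsilon_*)=O(\kappa^2)$. Lemma 9(3) then gives $z_T=O(\kappa)$. Hence $\kappa^2=\Omega(L^{-\beta/7}/\log^2L)$, that is, $r=\Omega(L^{(4-\beta)/7}/\log^2L)$. ∎

### 6.3 A Matching Mechanism

Now set $r=L^{(4-\beta)/7}$ and $u=r/L$, and keep $\varepsilon_*$ and $\delta_*$ as above. Note that $u\le\varepsilon_*$ and $1/u\le r$. We construct a plan with error $O(u\log^2L)$ for the market of (8). Lemma 4 then completes the proof of Theorem 7.

**Estimates.** Let $\hat h_j(l)$ be the empirical estimate of $h_j$ from $l$ rewards, clipped to its range. For a suitable constant $K$, Hoeffding's inequality shows that, with probability at least $1-1/L$,
$$|\hat h_j(l)-h_j|\le\sqrt{K\log L/l}\qquad\text{for all }j\le3,\ l\le m.$$
The complement of this event adds $O(1/L)$ to the error, so we bound losses and excess on this event only.

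Write $\hat h_j=\hat h_j(m)$. Its error is $o(u)$, because $\beta<1/2$. For $\varepsilon\in[u,1]$, write $\hat h_j[\varepsilon]$ for the estimate from $\lceil400K\log L/\varepsilon^2\rceil\le m$ rewards. Its error is at most $\varepsilon/20$.

*Scan* the scales $\varepsilon=1,1/2,1/4,\dots$ that are at least $u$. At the first scale with $|\hat h_3[\varepsilon]|\ge\varepsilon/4$, stop and set $\tilde h=\pm\varepsilon$, with the sign of the estimate. If there is no such scale, set $\tilde h=0$.

Whenever the scan reaches $\varepsilon$, we have $|h_3|\le\varepsilon$. A nonzero $\tilde h$ has the sign of $h_3$ and satisfies $|\tilde h|\ge|h_3|$. If $\tilde h=0$, then $|h_3|\le u$.

**The plan.** Put $\Delta=\max(\varepsilon_*,|\tilde h|)^{2/3}$ and $\tau(p)=\min(\varepsilon_*,u/p)$. With the convention $0^0=1$, call $p\in(0,1]$ *active* for $j\in\{1,2\}$ if all of the following hold:

- (A1) $\tilde h\ge-\tau(p)$ and $p\,\hat h_j^\beta\le\max(\tau(p),\tilde h)^\beta$;
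- (A2) $\hat h_j\le5\Delta$;
- (A3) $\min(\hat h_1[\Delta],\hat h_2[\Delta])\le2\Delta$.

> **Algorithm 2: A plan for the market of (8)**
>
> 1. Let $Z_j$ be the Lebesgue measure of the set of $p$ that are active for $j$.
> 2. Choose $s$ as in Lemma 8, so that the last sum in (6), evaluated at $\hat h$, equals $\ell(\hat h,Z)$.
> 3. Find the first $l\le m$ with $\hat h_3(l)+\sqrt{K\log L/l}<\hat h_1$. On $B_3$, transfer the share $l/L$ to agent 3, or $1/5$ if there is no such $l$.
> 4. At $b^1$, raise this transfer if necessary to cover the truncated scan defined below.
> 5. Output the resulting standard rule.

**The loss.** We show that $\ell(\hat h,Z)=O(u)$.

Suppose $\hat h_1\le2\hat h_2$ and $p$ is active for $2$. Then $\lambda p$ is active for $1$. Condition (A1) holds because $\lambda\hat h_1^\beta\le\hat h_2^\beta$ and $\tau$ is non-increasing. Condition (A3) is common to both agents. It implies $\min(\hat h_1,\hat h_2)\le2.1\Delta$, which gives (A2). Thus $Z_1\ge\lambda Z_2$, and the first term of (8) vanishes. The second vanishes by symmetry.

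If $h_3>h_1+u$, then $h_1,\hat h_1\le\tilde h\le\Delta$. Every $p$ is then active for $1$, so $Z_1=1$. The third term is therefore always $O(u)$.

If $h_3<-u$, then (A1) forces $p\le u/|h_3|$. The fourth term is therefore always $O(u)$.

It follows that the last sum in (6) is $O(u)$ at the true $h$. For the first two terms of (6), consider the transfer in line 3.

- If $h_3>h_1+u$, it equals $1/5$ and causes no loss.
- If $h_1>h_3+u$, the test stops at $l=O(\log L/(h_1-h_3)^2)$. The loss is $O(\log L/(uL))=O(u\log L)$.
- Otherwise the loss is $O(u)$.

The additional loss from line 4 is bounded below.

**Execution.** Outside $B_3$ and the pivot profiles, the plan equals $x^\circ$ and needs no data. On $B_3$, the shares of agents 1 and 3 cover the samples needed in line 3. At $b^t$ with $t\ge3$, agents $1,2,3$ all have shares of at least $1/20$. Buying $m$ units from each determines the allocation there without excess.

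At $b^j$ with $j\in\{1,2\}$, draw $p$ uniformly. Output the planned allocation with $Z_j$ replaced by the indicator that $p$ is active for $j$. This output has the correct expectation. To evaluate the indicator, first buy $m$ units from agent $j$. At $b^2$, also buy $m$ units from agent 3, which determines $\tilde h$. These purchases cause no excess.

At $b^1$, run a *truncated scan*, which examines a scale $\varepsilon$ only if
$$\varepsilon\ge\tau(p),\qquad p\,\hat h_1^\beta\le\varepsilon^\beta,\qquad\hat h_1\le5\max(\varepsilon_*,\varepsilon)^{2/3}. \tag{9}$$
If the scan is cut off at scale $\varepsilon$, then $|\tilde h|\le\varepsilon$. If the first condition of (9) failed, then (A1)–(A3) read the same as for $\tilde h=0$. If it held and another failed, then (A1) or (A2) is false. So the truncated scan supplies all the information about agent 3 that is needed.

Finally, buy the samples for $\hat h_{3-j}[\Delta]$ only if (A1) and (A2) hold and $\hat h_j[\Delta]>2\Delta$. In every other case the indicator is already determined. These samples are the only excess. When they are bought, $\hat h_j\ge\Delta$, so (A1) forces $p\le\Delta^{\beta/2}$. Since $\Delta\ge\delta_*$, their expected number is
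$$O(\Delta^{\beta/2-2}\log L)=O(\delta_*^{\beta/2-2}\log L)=O(r\log L).$$

**The cost of the truncated scan.** A unit bought from agent 3 at scale $\varepsilon$ adds $O((h_1-h_3)_+)=O(\hat h_1+\varepsilon)$ to $L\Lambda$. By (9), this scale is examined with probability at most $\min(1,(\varepsilon/\hat h_1)^\beta)$. Its expected contribution is therefore
$$O(\log L)\cdot\big(\varepsilon^{-1}+\varepsilon^{\beta-2}\hat h_1^{1-\beta}\big).$$
We have $\varepsilon^{-1}\le1/u\le r$. We bound the second term for every scale that can be examined.

- If $\varepsilon\ge\varepsilon_*$, then (9) gives $\hat h_1\le5\varepsilon^{2/3}$. The term is at most $5\varepsilon^{(\beta-4)/3}\le5r$.
- If $\varepsilon<\varepsilon_*$, then (9) gives $p\ge u/\varepsilon$, and hence $\varepsilon^{1+\beta}\ge u\hat h_1^\beta$. It also gives $\hat h_1=a\delta_*$ with $a\le5$. Since $u\delta_*^\beta=\varepsilon_*^{1+\beta}$, we obtain $\varepsilon\ge a^{\beta/(1+\beta)}\varepsilon_*$. The term is at most
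$$a^{(1-2\beta)/(1+\beta)}\,\varepsilon_*^{\beta-2}\delta_*^{1-\beta}\le5r.$$

There are $O(\log L)$ scales, so line 4 adds $O(u\log^2L)$ to the expected loss. The plan has error $O(u\log^2L)$, as claimed. ∎

## 7 Conclusion

We have determined all regret exponents of optimal bandit procurement with finitely many cost and capacity types. Regular markets are learned at the usual bandit rate. In general, local observability separates the markets with regret $\Theta(L^{2/3})$ from those with regret $\tilde O(L^{4/7})$, and the latter realize every exponent from $1/2$ to $4/7$.

Several questions remain. The classification assumes finite type sets and positive capacities, whereas [6] works with densities. We have not given an algorithm that decides local observability or finds the exponent of a given locally observable market. The intermediate examples rely on exact ties, and it would be interesting to know which exponents survive a generic perturbation of the prior. Finally, our mechanisms occasionally make large payments, as those of [2, 6] do. A cap on payments may lead to a different classification.
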